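\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\newcommand{\G}{\mathcal G}
\newcommand{\V}{\mathcal V}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cC}{\mathcal C}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\epsilon}

\title{Sharp Rates of Oversmoothing in Nonlinear Diffusion-Based GNNs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how slowly nonlinear graph diffusion can oversmooth. Consider a connected undirected graph $\G$ of diameter $D$. The attention weights may depend on the features and on the depth in any way, but are at least $\eps$ on every edge and self-loop. We prove that the worst-case rate is $c(\G)\,\eps^{\lceil D/2\rceil}(1+O(\eps))$, where $c(\G)$ is an explicit integer obtained by counting shortest paths. Upper and lower bounds thus match on every graph, including the leading constant. Earlier bounds for attention are one-sided and have the radius in the exponent. The same quantity is the critical strength of an ergodicity-breaking term. A probabilistic argument gives the exact worst case among graphs of diameter $D$, for every $\eps$ and every depth, with Lipschitz activations allowed. Finally, when $\eps$ varies with the depth, we give a necessary and sufficient condition for oversmoothing to be unavoidable. For logit gaps growing like $\alpha\log t$, the condition is $\alpha\le 1/\lceil D/2\rceil$.
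\end{abstract}

\section{Introduction}\label{sec:intro}

Diffusion-based Graph Neural Networks (GNNs) such as GRAND \cite{grand} compute node features by solving $\dot H=(A-I)H$, where $A$ is an attention matrix and time plays the role of depth. Their useful depth is limited by oversmoothing, the merging of all node features into one vector.

Zhao et al.\ \cite{zhao} explained this effect through the ergodicity of the generator $A-I$. For constant $A$ they identified the limit as an average of the inputs and related the speed to the spectral gap. For feature-dependent $A$ they proved weak ergodicity of the time-discretized model, and they left the quantitative analysis of the continuous nonlinear model open. The difficulty is that the generators at different depths do not commute, need not be reversible, and share no invariant measure.

What these generators do share is a floor $\eps>0$ under the weights on edges. On a graph of radius $r$, the floor guarantees a rate per layer of about $\eps^r/r$ by \cite{wu24}, and of about $\eps^r$ by the consensus estimate of \cite{ab}. Neither result says what the true worst case is on a given graph.

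We answer this question by splitting the generator into a slow heat flow and a unit-rate jump process. All dependence on the attention goes into the jumps. A renewal inequality then bounds the rate using the heat semigroup alone, and a constant attention matrix attains the bound to first order.

Our contributions are the following, with $k=\lceil D/2\rceil$.
(1) We show that the worst-case rate of continuous nonlinear diffusion on any connected graph is $c(\G)\eps^k(1+O(\eps))$, and that the same constant governs residual layers (Theorems~\ref{thm:main} and~\ref{thm:euler}).
(2) We find the least strength at which an ergodicity-breaking term can succeed (Theorem~\ref{thm:break}).
(3) We compute the exact worst case over all graphs of diameter $D$, at every depth and every floor (Theorem~\ref{thm:path}).
(4) We characterize the depth-dependent floors that force oversmoothing (Theorem~\ref{thm:criterion}).

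\subsection{Related Work}

\noindent\textbf{Oversmoothing under attention.}
Wu et al.\ \cite{wu23} proved exponential oversmoothing for attention-based GNNs by showing that a joint spectral radius is less than one. For masked self-attention, \cite{wu24} gives the explicit bound $C(1-\eps^r)^{j/r}$ after $j$ layers. Convergence in continuous time follows from consensus theory \cite{moreau}, as noted in \cite{bimp}. Ed-dib and Aboussalah \cite{eddib} prove a two-sided rate for a fixed reversible operator and point out that their lower bound does not transfer to attention.

\noindent\textbf{Consensus with varying weights.}
The closest quantitative result is that of Angeli and Bliman \cite{ab}. They bound the contraction rate through a comparison system whose size is the depth of a spanning tree. For weights that decay polynomially in time, Cicolani, Continelli and Pignotti \cite{ccp} give a sufficient condition in terms of a rooted depth of the graph. A one-sided bound with exponent $k$ already follows from Hajnal's scrambling argument \cite{hajnal,seneta}, since any two rows of a product of $k$ attention matrices overlap by at least $\eps^k$. We do not claim that observation as new.

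\noindent\textbf{Sources of the methods.}
We use the Dobrushin coefficient \cite{seneta}, the short-time behavior of heat kernels on graphs \cite{keller}, and spanning-tree expansions in the style of Freidlin and Wentzell \cite{fw}. Comparison of a distance with a one-dimensional process is a known technique, both on manifolds \cite{ac} and for consensus \cite{eb}. Theorem~\ref{thm:criterion} is modeled on Hajek's criterion for simulated annealing \cite{hajek}.

\subsection{Organization}
Sec.~\ref{sec:bg} fixes the model, and Sec.~\ref{sec:gen} introduces the splitting of its generator. Sec.~\ref{sec:op} states the main theorem and its consequences. Sec.~\ref{sec:prob} contains the results obtained from random walks. Sec.~\ref{sec:conn} compares them with earlier work, and Sec.~\ref{sec:ex} works out examples. Proofs are in Appendices~\ref{app:A} and~\ref{app:B}.

\section{Background}\label{sec:bg}

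\noindent\textbf{Notations.}
Throughout, $\G=(\V,\mathcal E)$ is a connected simple undirected graph with $n\ge2$ nodes, adjacency matrix $W$ and maximum degree $\Delta$. We put $L=W-\mathrm{diag}(\deg)$, so that $e^{sL}$ is the heat semigroup. The set $\cN(u)$ consists of $u$ and its neighbors; every node attends to itself, as in \cite{wu24} and in the nonlinear theorem of \cite{zhao}. The diameter is $D$, the radius is $r$, and
\[
k=\lceil D/2\rceil,\qquad\text{so that}\qquad k\le r\le D .
\]
A feature matrix $H\in\R^{n\times d}$ has rows $h(u)$. We fix any norm on $\R^d$ and set $\osc(H)=\max_{u,v}\|h(u)-h(v)\|$. Unless stated otherwise, constants in $O(\cdot)$ depend only on $\G$.

\noindent\textbf{Graph Diffusion.}
A \emph{schedule} is a measurable family of stochastic matrices $A(t)=(a_t(u,v))$, $t\ge0$. It defines the equation
\begin{equation}\label{eq:diff}
\dot H(t)=(A(t)-I)H(t),\qquad H(0)=X ,
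\end{equation}
whose solutions are understood to be absolutely continuous. If the attention is computed from the features, evaluating it along a solution yields a schedule. Bounds that are uniform over schedules therefore apply to nonlinear models. For $0<\eps\le 1/(\Delta+1)$ we use the class of \cite{wu23},
\[
\cP_\eps=\{A\text{ stochastic}:\ a(u,v)\ge\eps\text{ if }v\in\cN(u),\ \ a(u,v)=0\text{ otherwise}\}.
\]

Softmax attention has $a(u,v)=e^{b(u,v)}/\sum_{w\in\cN(u)}e^{b(u,w)}$ for $v\in\cN(u)$. If the logits within each row differ by at most $\beta$, then $A\in\cP_\eps$ with $\eps=e^{-\beta}/(\Delta+1)$. In the nonlinear model of \cite{grand,zhao}, $b_t(u,v)=\Phi(h(u,t),h(v,t))$ with $\Phi$ continuous. The features stay in the convex hull of the inputs, by Proposition~\ref{prop:basic}(ii) below. One may then take $\beta=\max\Phi-\min\Phi$, the extrema being over pairs of points of that hull.

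\begin{definition}[Oversmoothing]
A solution oversmooths if $\osc(H(t))\to0$ as $t\to\infty$.
\end{definition}

\section{Evolution Operator and Generator of Nonlinear Graph Diffusion}\label{sec:gen}

For a schedule, the semigroup is replaced by the evolution operator $P_{t,s}$, defined by $\partial_tP_{t,s}=(A(t)-I)P_{t,s}$ and $P_{s,s}=I$. We write $P_t=P_{t,0}$, so that $H(t)=P_tX$. The Dobrushin coefficient of a matrix $B$ with equal row sums is
\[
\delta(B)=\frac12\max_{x,y}\sum_m|B(x,m)-B(y,m)| .
\]
Weak ergodicity means $\delta(P_t)\to0$. We collect some standard facts.

\begin{proposition}\label{prop:basic}
\leavevmode
\begin{itemize}
\item[(i)] On matrices with equal row sums, $\delta$ is a submultiplicative seminorm with $\delta(B)\le\|B\|_\infty$. It is the best constant in $\osc(BH)\le\delta(B)\osc(H)$. For stochastic $B$,
\[
1-\delta(B)=\min_{x,y}\sum_m\min\{B(x,m),B(y,m)\}.
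\]
\item[(ii)] For $t\ge s$, the matrix $P_{t,s}$ is stochastic and invertible.
\item[(iii)] If $\delta(P_t)\to0$, there is a probability measure $\mu$ on $\V$, depending on the schedule, such that for all $u$, $t$ and $X$,
\begin{equation}\label{eq:limit}
\Big\|h(u,t)-\sum_v\mu(v)X(v)\Big\|\le\delta(P_t)\osc(X).
\end{equation}
Otherwise, Lebesgue-almost every input fails to oversmooth under this schedule.
\end{itemize}
\end{proposition}

Now suppose that $A(t)\in\cP_{\eps(t)}$. The matrix $K(t)=A(t)-\eps(t)L$ has nonnegative entries and unit row sums, and
\[
A(t)-I=\eps(t)L+(K(t)-I).
\]
The first summand generates a heat flow that does not depend on the attention. The second generates jumps at rate one. With $E(t,s)=\int_s^t\eps$, variation of constants gives
\begin{equation}\label{eq:duhamel}
P_{t,s}=e^{-(t-s)}e^{E(t,s)L}+\int_s^te^{-(t-\tau)}e^{E(t,\tau)L}K(\tau)P_{\tau,s}\,d\tau .
\end{equation}

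\section{Operator View for the Rate of Oversmoothing}\label{sec:op}

In this section the floor is constant. We study the largest fraction of the initial oscillation that can survive to depth $t$,
\[
\Theta_\eps(t)=\sup\{\delta(P_t):\ A(s)\in\cP_\eps\text{ for all }s\}.
\]

\subsection{Geodesic Overlap}

Let $\gamma(x,m)$ be the number of shortest paths from $x$ to $m$, and put
\[
w_x(m)=\begin{cases}\infty,&\dist(x,m)<k,\\ \gamma(x,m),&\dist(x,m)=k,\\ 0,&\dist(x,m)>k.\end{cases}
\]

\begin{definition}[Geodesic overlap]
Set $c(x,y)=\sum_m\min\{w_x(m),w_y(m)\}$ and $c(\G)=\min_{x,y}c(x,y)$.
\end{definition}

For any $x,y$ some node lies within distance $k$ of both, so $c(x,y)\ge1$. Moreover, $c(x,y)$ is finite exactly when $\dist(x,y)\ge2k-1$, which holds for a diametral pair. Hence $c(\G)$ is a positive integer. It can be computed by breadth-first search from each node.

Fix a pair $x,y$ attaining $c(\G)$ and call its members \emph{roots}. Every other node $u$ selects a nearest root. A tie goes to the root with more shortest paths to $u$, and to $x$ if these numbers agree. The \emph{parent} $p(u)$ is a neighbor of $u$ one step closer to the selected root. We also set $p(x)=x$ and $p(y)=y$. Define $A_\eps\in\cP_\eps$ by
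\begin{equation}\label{eq:extremal}
A_\eps(u,p(u))=1-\eps\deg u,\qquad A_\eps(u,v)=\eps\quad\text{for }v\in\cN(u)\setminus\{p(u)\}.
\end{equation}

\subsection{The Sharp Rate}

\begin{theorem}[Main theorem]\label{thm:main}
Let $\G$ be connected, and let $k=\lceil D/2\rceil$.
\begin{itemize}
\item[(i)] For every $0<\eps\le1/(\Delta+1)$ and $t\ge0$,
\[
\Theta_\eps(t)\le(1+2\Delta\eps)\,e^{-\lambda_-t},\qquad\text{where}\quad
\lambda_-=\int_0^\infty e^{-s}\big(1-\delta(e^{\eps sL})\big)\,ds>0 .
\]
\item[(ii)] For all sufficiently small $\eps$, the generator $A_\eps-I$ has a real eigenvalue $-\lambda_+<0$, so that $\Theta_\eps(t)\ge e^{-\lambda_+t}$ for all $t\ge0$. The two rates satisfy
\[
\lambda_\pm=c(\G)\,\eps^k\,(1+O(\eps)).
\]
\end{itemize}
In particular, $\ \sup_{t\ge0}\big|\Theta_\eps(t)-e^{-c(\G)\eps^kt}\big|=O(\eps)$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Together with \eqref{eq:limit}, part (i) extends the convergence theorem of \cite{zhao} to the continuous nonlinear model:
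\[
\Big\|h(u,t)-\sum_v\mu(v)X(v)\Big\|\le(1+2\Delta\eps)e^{-\lambda_-t}\osc(X).
\]
Here $\mu$ depends on the trajectory, and it is the invariant measure when $A$ is constant. Part (ii) shows that, to first order, no variation of the attention with depth delays oversmoothing longer than the best constant matrix does.

The schedules in our lower bounds can be produced by actual attention mechanisms.

\begin{proposition}\label{prop:realize}
Take one-hot inputs $X=I_n$.
\begin{itemize}
\item[(i)] Every schedule with $A(t)\in\cP_{\eps(t)}$, $\eps(t)>0$, is produced along its own solution by dot-product logits $h(u,t)M(t)h(v,t)^\top$, for suitable query--key matrices $M(t)$.
\item[(ii)] For every $A\in\cP_\eps$ and $T<\infty$ there is a smooth $\Phi$, independent of $t$, for which the nonlinear model has $A(t)=A$ on $[0,T]$.
\end{itemize}
\end{proposition}

\begin{remark}
The finite horizon in (ii) is necessary in general. For a fixed continuous $\Phi$, the attention tends to uniform attention as the features merge. For such models, Theorem~\ref{thm:main} is sharp at each given depth $T$, in the worst case over those $\Phi$ and $X$ that keep the floor $\eps$ on $[0,T]$.
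\end{remark}

\noindent\textbf{Discrete Layers.}
For $\eta\in(0,1]$, a residual layer, or an explicit Euler step for \eqref{eq:diff}, multiplies the features by $B_j=(1-\eta)I+\eta A_j$ with $A_j\in\cP_\eps$. Let
\[
\rho_\eta(\eps)=\lim_{j\to\infty}\ \sup\ \delta(B_{j-1}\cdots B_0)^{1/j}.
\]
The limit exists by submultiplicativity. For $\eta=1$ it is the joint spectral radius of \cite{wu23}, which we treat in Corollary~\ref{cor:jsr}.

\begin{theorem}\label{thm:euler}
For fixed $\eta\in(0,1)$, we have $1-\rho_\eta(\eps)=(1+o(1))\,\eta\,c(\G)\eps^k$ as $\eps\to0$.
\end{theorem}

\subsection{Critical Strength of an Ergodicity-Breaking Term}

Following \cite{gread,zhao}, we add a term to the diffusion:
\begin{equation}\label{eq:react}
\dot H=(A(t)-I)H+\cC(t,H),\qquad H(0)=X .
\end{equation}
We say that $\cC$ has \emph{strength} at most $\ell$ if $\osc(\cC(t,H))\le\ell\osc(H)$ for all $t,H$. This covers an $\ell$-Lipschitz map applied at every node. It also covers series $\sum_i\alpha_iA(t)^iH$ with $\sum_i|\alpha_i|\le\ell$. It does not cover source terms that differ between nodes.

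\begin{theorem}\label{thm:break}
Put $C_0=1+2\Delta\eps$. If $A(t)\in\cP_\eps$ for all $t$ and $\cC$ has strength at most $\ell$, every solution of \eqref{eq:react} satisfies
\[
\osc(H(t))\le C_0\,e^{-(\lambda_--C_0\ell)t}\osc(X).
\]
Conversely, for small $\eps$ and $\ell\ge\lambda_+$, the choice $A(t)=A_\eps$, $\cC(t,H)=\ell H$ has a solution that does not oversmooth. The infimum of the strengths at which oversmoothing can fail is therefore $c(\G)\eps^k(1+O(\eps))$.
\end{theorem}

\section{Probability View for the Rate of Oversmoothing}\label{sec:prob}

A row of $P_t$ is the law of a random walk that reads the schedule backwards. We use this description for two purposes: to obtain bounds that are exact for every $\eps$, and to let the floor vary with the depth.

\subsection{A Markov Chain for the Distance}

Define three maps of $\{0,\dots,D\}$ that fix $0$ and act on $i\ge1$ by
\[
F_1(i)=\max(i-2,0),\qquad F_2(i)=i\,\mathbf 1_{\{i\ge2\}},\qquad F_3(i)=\min(i+2,D).
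\]
Let $(Z_j)$ be the Markov chain that applies them with probabilities $\eps,\eps,1-2\eps$, and let
\[
\psi_j(i)=\mathbb P(Z_j\ne0\mid Z_0=i).
\]
We compare this chain with the network
\begin{equation}\label{eq:layers}
h_{j+1}(u)=\sigma_j\Big(\sum_va_j(u,v)h_j(v)\Big),\qquad h_0(u)=X(u),\qquad A_j\in\cP_\eps .
\end{equation}
Here $\sigma_j$ is any $\Lambda_j$-Lipschitz map. It may include a weight matrix, a bias and an activation.

\begin{theorem}\label{thm:path}
Let $\G$ have diameter $D$, and let $0<\eps\le1/(\Delta+1)$.
\begin{itemize}
\item[(i)] For all $j,u,v$ and $t$,
\[
\|h_j(u)-h_j(v)\|\le\Lambda_0\cdots\Lambda_{j-1}\,\psi_j(\dist(u,v))\osc(X),\qquad
\Theta_\eps(t)\le\sum_{j\ge0}e^{-t}\frac{t^j}{j!}\psi_j(D).
\]
\item[(ii)] Let $\G$ be the path of length $D$, with endpoints $u,v$, and let $\sigma_j=\Lambda_j\,\mathrm{id}$. A single constant matrix and a single nonconstant input give equality in both bounds, for all $j$ and $t$.
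\item[(iii)] We have $\psi_j(D)\le D(1-1/\tau_D)^j$, where
\[
\tau_D=\frac1\eps\sum_{l=0}^{k-1}\Big(\frac D2-l\Big)\Big(\frac{1-2\eps}{\eps}\Big)^l\le\eps^{-k}.
\]
\end{itemize}
\end{theorem}

Parts (i) and (iii) bound $\rho_1$ from above. The eigenvalue $1-\lambda_+$ of $A_\eps$ bounds it from below.

\begin{corollary}\label{cor:jsr}
On every connected graph, $\ \eps^k\le1/\tau_D\le1-\rho_1(\eps)\le c(\G)\eps^k(1+O(\eps))$.
\end{corollary}

\subsection{Attention That Sharpens with Depth}

A model may try to escape oversmoothing by letting the floor decrease. The next theorem says exactly when this is possible. It assumes no monotonicity.

\begin{theorem}\label{thm:criterion}
Let $\eps:[0,\infty)\to(0,1/(\Delta+1)]$ be measurable. Every schedule with $A(t)\in\cP_{\eps(t)}$ oversmooths every input if and only if
\begin{equation}\label{eq:criterion}
\sum_{j=0}^\infty\Big(\int_j^{j+1}\eps(t)\,dt\Big)^{\lceil D/2\rceil}=\infty .
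\end{equation}
If the series converges, then under the schedule $A_{\eps(t)}$ of \eqref{eq:extremal} almost every input fails to oversmooth.
\end{theorem}

Logit gaps at most $\beta$ give the floor $e^{-\beta}/(\Delta+1)$. In the other direction, $A_{\eps}$ with $\eps=e^{-\beta}$ has logit gaps at most $\beta$. Constant factors do not affect \eqref{eq:criterion}, so we obtain a threshold for softmax attention.

\begin{corollary}\label{cor:log}
Let $\beta(t)=\beta_0+\alpha\log(1+t)$, with $\alpha\ge0$ and $\beta_0\ge\log(\Delta+1)$. All softmax schedules whose logits differ by at most $\beta(t)$ within each row oversmooth all inputs if and only if $\alpha\le1/\lceil D/2\rceil$.
\end{corollary}

\section{Connections and Extensions to Existing Works}\label{sec:conn}

\subsection{Speed of Oversmoothing}
Theorem~\ref{thm:main} supplies the quantitative continuous analysis left open in \cite{zhao}. The proof of their discrete theorem displays the rate $(1-\eps)^t$. That rate fails on long paths, where the rows of the two endpoints have disjoint supports for about $D/2$ steps. Their qualitative conclusion is correct and follows from Theorem~\ref{thm:path}.

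For small $\eps$, the rates guaranteed by \cite{wu24} and \cite{ab} have order $\eps^r$. Corollary~\ref{cor:jsr} shows that this is the true order only if $r=k$. When $r=2k$, the true order is its square root. When $r=k$ and $c(\G)=1$, as on trees of even diameter, the bound of \cite{ab} is already correct to first order. Both papers allow directed graphs, which we do not treat.

\subsection{Avoiding Oversmoothing}
The condition proposed in \cite{zhao} asks that $\cC$ not vanish on nonzero constants. This alone does not prevent oversmoothing. The term $\cC=\ell I$ satisfies it for every $\ell>0$, yet it fails for small $\ell$ by Theorem~\ref{thm:break}.

The sufficient condition of \cite{ccp} allows a decay exponent up to the reciprocal of the rooted depth. It is shown there to be optimal at depth one, with numerical evidence at depth two. Their lower bound on the weights is averaged in time, so it is weaker than our pointwise floor. In our setting the exact exponent is $1/k$, which exceeds $1/r$ whenever $r>k$. On trees $r=k$, and Theorem~\ref{thm:criterion} shows that the reciprocal depth cannot be improved, at any depth.

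\subsection{Technical Improvements}
Estimates based on blocks of layers discard the overlap created across block boundaries, which costs a constant factor. The renewal inequality derived from \eqref{eq:duhamel} cuts time only at the jumps, and it loses nothing at first order. The coupling in Theorem~\ref{thm:path} proceeds one layer at a time, so it passes through any Lipschitz map. It needs no sign condition on the activation and no condition on the trajectory such as $(\star)$ in \cite{wu23}. The assumptions on the weight matrices in the two results are not nested.

\section{Worked Examples}\label{sec:ex}

\begin{center}
\begin{tabular}{lccc}
\toprule
Graph & Rate from \cite{wu24} & Rate from \cite{ab} & $c(\G)\eps^k$\\
\midrule
Complete graph on $n$ nodes & $\eps$ & $\eps$ & $n\eps$\\
Tree of diameter $2m$ & $\eps^m/m$ & $\eps^m$ & $\eps^m$\\
Tree of diameter $2m-1$ & $\eps^m/m$ & $\eps^m$ & $2\eps^m$\\
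Petersen graph & $\eps^2/2$ & $\eps^2$ & $\eps$\\
Cycle on $4m$ nodes & $\eps^{2m}/(2m)$ & $\eps^{2m}$ & $2\eps^m$\\
Hypercube $\{0,1\}^{2m}$ & $\eps^{2m}/(2m)$ & $\eps^{2m}$ & $\frac{(2m)!}{m!}\eps^m$\\
\bottomrule
\end{tabular}
\end{center}

The table lists leading terms as $\eps\to0$. The middle columns are guarantees per discrete layer, and the last column is the sharp rate per unit time.

For $D\le2$ and $x\ne y$ we have $c(x,y)=|\cN(x)\cap\cN(y)|$, which gives the complete and Petersen graphs. On a tree, only the one or two middle nodes of a diametral path contribute. The two sides of $1/\tau_D\le1-\rho_1\le\lambda_+$ then agree to first order. On the cycle, a pair at distance $2m$ or $2m-1$ has two contributing nodes, each of weight one. On the hypercube, such a pair has $\binom{2m}{m}=2\binom{2m-1}{m}$ contributing nodes, each of weight $m!$.

\section{Conclusions and Limitations}

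Half the diameter and a count of shortest paths determine the worst-case rate of nonlinear graph diffusion. They also determine how strong an added term must be to prevent oversmoothing. Half the diameter alone determines how fast attention must sharpen to do so.

The constant $c(\G)$ describes the limit $\eps\to0$ on a fixed graph, and the error term is not uniform in the graph. For general $\eps$ our upper bounds remain valid, but we prove exactness only on paths. For layers without a residual connection, we determine the exponent on every graph and the constant on trees; the constant on general graphs remains open. All results concern the worst case, and a trained model may oversmooth much faster. We report no experiments.

\appendix

\section{Proofs for Sec.~\ref{sec:gen} and~\ref{sec:op}}\label{app:A}

\subsection{Proof of Proposition~\ref{prop:basic}}
\begin{proof}
(i) A row vector $\xi$ with zero sum equals $\frac12\|\xi\|_1$ times a difference of two probability vectors. Hence
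\begin{equation}\label{eq:zerosum}
\|\xi H\|\le\tfrac12\|\xi\|_1\osc(H),
\end{equation}
with equality when $H$ is the indicator of $\{\xi>0\}$ times a unit vector. Applied to differences of rows of $B$, this shows that $\delta(B)$ is the best constant, and submultiplicativity follows. The seminorm property and the bound by $\|B\|_\infty$ follow from the definition. The last formula follows from $|a-b|=a+b-2\min(a,b)$.

(ii) The solution of the linear equation is
\begin{equation}\label{eq:dyson}
P_{t,s}=e^{-(t-s)}\sum_{j\ge0}\int_{s<t_1<\dots<t_j<t}A(t_j)\cdots A(t_1)\,dt_1\cdots dt_j .
\end{equation}
This is an average of stochastic matrices. It is invertible because it is a fundamental matrix.

(iii) Since $P_{t'}=P_{t',t}P_t$, the convex hulls of the rows of $P_t$ decrease with $t$. They are compact and have $\ell^1$-diameter $2\delta(P_t)$. Take $\mu$ in their intersection and apply \eqref{eq:zerosum} to $\xi=P_t(u,\cdot)-\mu$. This gives \eqref{eq:limit}.

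The inputs that oversmooth form a linear subspace. If it is the whole space, the oscillation of every column of $P_t$ tends to zero, and so $\delta(P_t)\to0$. Otherwise it has measure zero.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first show how $c(\G)$ arises in each of the two bounds.

\begin{lemma}\label{lem:short}
Let $B_s$ be stochastic matrices such that, for all $x,m$ and as $s\downarrow0$,
\[
B_s(x,m)=\alpha_l\,\gamma(x,m)s^l+O(s^{l+1}),\qquad l=\dist(x,m),
\]
where $\alpha_0,\dots,\alpha_k>0$. Then $1-\delta(B_s)=\alpha_kc(\G)s^k+O(s^{k+1})$. The implied constants may depend on the family $B_s$.
\end{lemma}

\begin{proof}
Fix $x,y,m$ and let $l=\max\{\dist(x,m),\dist(y,m)\}$. Consider $\min\{B_s(x,m),B_s(y,m)\}$ for small $s$. If $l>k$, it is $O(s^{k+1})$. If $l=k$, it is $\alpha_k\min\{w_x(m),w_y(m)\}s^k+O(s^{k+1})$. If $l<k$, it is at least a positive multiple of $s^{k-1}$.

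The sum over $m$ is therefore $\alpha_kc(x,y)s^k+O(s^{k+1})$ when $c(x,y)<\infty$, and is of larger order otherwise. Minimize over the finitely many pairs and use Proposition~\ref{prop:basic}(i).
\end{proof}

Return to the roots $x,y$ and the parent map $p$, and let $\varrho(u)=\min\{\dist(x,u),\dist(y,u)\}$. For a non-root $u$ we have $\varrho(p(u))=\varrho(u)-1$. Iterating $p$ thus leads from $u$ to a root in $\varrho(u)$ steps. Let $S_x$ and $S_y$ be the sets of nodes led to $x$ and to $y$.

\begin{lemma}\label{lem:forest}
The following statements hold, and so do those with $x$ and $y$ exchanged.
\begin{itemize}
\item[(a)] On $S_x$ we have $\dist(x,\cdot)=\varrho$. Hence $p$ lowers $\dist(x,\cdot)$ by one on $S_x\setminus\{x\}$.
\item[(b)] Every node within distance $k-1$ of $x$ lies in $S_x$.
\item[(c)] For $m\in S_y$ we have $w_x(m)\le w_y(m)$.
\end{itemize}
Consequently, $c(\G)=\sum_{m\in S_y}w_x(m)+\sum_{m\in S_x}w_y(m)$.
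\end{lemma}

\begin{proof}
(a) The parent path gives $\dist(x,u)\le\varrho(u)$, and the reverse inequality holds by definition.

(b) Since $\dist(x,y)\ge2k-1$, such a node $u$ has $\dist(y,u)\ge k>\varrho(u)$. By (a), it is not in $S_y$.

(c) By (b), $\dist(x,m)\ge k$. If the inequality is strict, then $w_x(m)=0$. So assume $\dist(x,m)=k$, in which case $\dist(y,m)\le k$ by (a). If $\dist(y,m)<k$, then $w_y(m)=\infty$. If $\dist(y,m)=k$, then $p(m)\in S_y$ lies within distance $k-1$ of the root selected by $m$. By (b) that root is $y$, and the tie rule gives $\gamma(y,m)\ge\gamma(x,m)$.
\end{proof}

\begin{lemma}\label{lem:eigen}
For small $\eps$, the matrix $Q=A_\eps-I$ has a real eigenvalue $-c(\G)\eps^k(1+O(\eps))$.
\end{lemma}

\begin{proof}
Write $\det(\zeta I-Q)=\zeta f(\zeta)$, with $f(\zeta)=e_1+e_2\zeta+\dots+e_n\zeta^{n-1}$. The coefficients are polynomials in $\eps$. At $\eps=0$, ordering the nodes by $\varrho$ makes $Q$ triangular, and the determinant is $\zeta^2(\zeta+1)^{n-2}$. Thus $e_2=1+O(\eps)$.

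The directed matrix-tree theorem \cite{chaiken} states the following. The minor of $-Q$ obtained by deleting row and column $z$ is the total weight of the spanning trees directed towards $z$, where the weight of a tree is the product of $Q(u,v)$ over its arcs. The coefficient $e_1$ is the sum of these minors over $z$. Parent arcs $(u,p(u))$ have weight $1-O(\eps)$. All other arcs of $\G$ have weight $\eps$, and we call them \emph{light}.

Consider a tree directed towards some $z\in S_y$. Follow it from $x$ until the first node $m\in S_y$. Along this path, a parent arc lowers $\dist(x,\cdot)$ by one, by Lemma~\ref{lem:forest}(a), and a light arc raises it by at most one. Since $\dist(x,m)\ge k$, the path has at least $k$ light arcs. It has exactly $k$ only if it is a shortest path of length $k$. If $z\ne y$, the arc leaving $y$ is a further light arc.

Hence every such tree has at least $k$ light arcs. A tree with exactly $k$ is directed towards $y$, contains a shortest path of length $k$ from $x$ to some $m\in S_y$, and uses parent arcs everywhere else.

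Conversely, take any such path. Its first $k$ nodes lie in $S_x$, and its arcs are light. Give every remaining node other than $y$ its parent arc. A node of $S_x$ then follows parents until it meets the path, continues to $m$, and reaches $y$. So we obtain a spanning tree directed towards $y$, and different paths give different trees.

The trees directed towards nodes of $S_y$ therefore have total weight $\eps^k\sum_{m\in S_y}w_x(m)+O(\eps^{k+1})$. The same argument applies to $S_x$. By Lemma~\ref{lem:forest}, $e_1=c(\G)\eps^k+O(\eps^{k+1})$.

For $|\zeta|\le2c(\G)\eps^k$ we now have $f(\zeta)=c(\G)\eps^k+\zeta+O(\eps^{k+1})$, because $2k\ge k+1$. If $C$ is large and $\eps$ is then small, $f$ changes sign between the two points $-c(\G)\eps^k\pm C\eps^{k+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Put $g(s)=\delta(e^{\eps sL})$, $\lambda=\lambda_-$ and $C_0=1+2\Delta\eps$. By submultiplicativity, $g$ is nonincreasing. Since $\|L\|_\infty=2\Delta$, we also have
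\begin{equation}\label{eq:greverse}
g(t)\le\delta(e^{-\eps sL})\,g(t+s)\le e^{2\Delta\eps s}g(t+s).
\end{equation}
In particular $g>0$. For $s>0$ the heat kernel has positive entries, so $g(s)<1$. Hence $0<\lambda<1$.

Apply $\delta$ to \eqref{eq:duhamel} and use $\delta(K)\le1$. This gives the renewal inequality
\[
\delta(P_t)\le e^{-t}g(t)+\int_0^te^{-s}g(s)\,\delta(P_{t-s})\,ds .
\]
With $z(t)=e^{\lambda t}\delta(P_t)$ and $\phi(s)=e^{-(1-\lambda)s}g(s)$, it reads
\[
z(t)\le\phi(t)+\int_0^t\phi(s)z(t-s)\,ds .
\]
Because $g$ is nonincreasing,
\[
\int_0^\infty\phi=\frac1{1-\lambda}\int_0^\infty e^{-s}g\Big(\frac s{1-\lambda}\Big)ds\le\frac1{1-\lambda}\int_0^\infty e^{-s}g(s)\,ds=1 .
\]
Let $R(t)=\int_t^\infty\phi>0$. By \eqref{eq:greverse}, $\phi(t+s)\ge e^{-C_0s}\phi(t)$, and so $\phi(t)\le C_0R(t)$.

Suppose the continuous function $z$ attains its maximum on $[0,T]$ at $t$. Then
\[
z(t)\le C_0R(t)+z(t)\,(1-R(t)),
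\]
which gives $z(t)\le C_0$. Since $T$ and the schedule are arbitrary, (i) follows.

(ii) If $l=\dist(x,m)$, then $L^j(x,m)=0$ for $j<l$ and $L^l(x,m)=\gamma(x,m)$. Lemma~\ref{lem:short} therefore applies to $e^{sL}$ with $\alpha_l=1/l!$. It gives
\begin{equation}\label{eq:omega}
\Big|1-\delta(e^{sL})-c(\G)\frac{s^k}{k!}\Big|\le Cs^{k+1}
\end{equation}
for small $s$. Since $0\le\delta\le1$, the same holds for all $s\ge0$ with a larger $C$. Replace $s$ by $\eps s$ and integrate against $e^{-s}$. This yields $\lambda_-=c(\G)\eps^k+O(\eps^{k+1})$.

Let $-\lambda_+$ be the eigenvalue in Lemma~\ref{lem:eigen}. A real eigenvector for it is nonconstant, because $\lambda_+\ne0$. Under the constant schedule $A_\eps$, its oscillation is multiplied by exactly $e^{-\lambda_+t}$. Hence $\Theta_\eps(t)\ge e^{-\lambda_+t}$.

The last assertion follows from $\sup_{s\ge0}|e^{-(1+a)s}-e^{-s}|=O(|a|)$ as $a\to0$.
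\end{proof}

\subsection{Proof of Proposition~\ref{prop:realize}}
\begin{proof}
(i) The solution is $H(t)=P_t$, which is invertible. Let $B(t)$ have entries $\log a_t(u,v)$ for $v\in\cN(u)$, and zero elsewhere. Put $M(t)=P_t^{-1}B(t)P_t^{-\top}$. Then $H(t)M(t)H(t)^\top=B(t)$, whose softmax over the sets $\cN(u)$ is $A(t)$.

(ii) Let $Q=A-I$, let $\mathbf e_u$ be the standard row vectors, and put $\Gamma_u=\{\mathbf e_ue^{tQ}:0\le t\le T\}$. These compact sets are pairwise disjoint. Indeed, if $\mathbf e_ue^{tQ}=\mathbf e_ve^{sQ}$ with $t\ge s$, then $\mathbf e_ue^{(t-s)Q}=\mathbf e_v$. The $u$th entry on the left is positive, so $u=v$.

Choose smooth functions $\chi_u$ equal to $1$ on $\Gamma_u$ and to $0$ on the other sets, and put
\[
\Phi(\xi,\xi')=\sum_u\sum_{v\in\cN(u)}\chi_u(\xi)\chi_v(\xi')\log a(u,v).
\]
Along $H(t)=e^{tQ}$, $0\le t\le T$, the resulting attention matrix is $A$. So this curve solves the nonlinear equation. The solution is unique because the vector field is smooth.
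\end{proof}

\subsection{Proof of Theorem~\ref{thm:euler}}
\begin{proof}
The choice $A_j=A_\eps$ gives $\rho_\eta\ge1-\eta\lambda_+$. For the other direction, put $s=\eta\eps/(1-\eta)$ and $J=I+sL$. The matrix $J$ is stochastic for small $\eps$. We have $B_j=(1-\eta)J+\eta K_j$, where $K_j=A_j-\eps L$ is stochastic. Expand $U_j=B_{j-1}\cdots B_0$ from the left, up to the first factor $K$:
\[
U_j=(1-\eta)^jJ^j+\sum_{i=0}^{j-1}\eta(1-\eta)^iJ^iK_{j-1-i}U_{j-1-i}.
\]
The sequence $g_i=\delta(J^i)$ is nonincreasing, with $g_0=1$. Set
\[
\lambda=\sum_{i\ge0}\eta(1-\eta)^i(1-g_i)<1,\qquad\rho=1-\eta\lambda,\qquad\theta=\frac{1-\eta}{\rho}\in[1-\eta,1).
\]
The geometric law with ratio $\theta$ stochastically dominates the one with ratio $1-\eta$. Hence $\sum_i(1-\theta)\theta^ig_i\le1-\lambda$. Since $\rho(1-\theta)=\eta(1-\lambda)$, this says that $\sum_i(\eta/\rho)\theta^ig_i\le1$.

For $j\ge1$, the numbers $z_j=\rho^{-j}\delta(U_j)$ therefore satisfy
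\[
z_j\le\theta^j+\sum_{i<j}\frac\eta\rho\,\theta^ig_i\,z_{j-1-i}\le\theta^j+\max_{i<j}z_i .
\]
Thus $z_j\le1/(1-\theta)$, and $\rho_\eta\le1-\eta\lambda$.

For fixed $i\ge k$, Lemma~\ref{lem:short} applies to $J^i$ with $\alpha_l=\binom il$. It gives $(1-g_i)/s^k\to c(\G)\binom ik$. By Fatou's lemma,
\[
\liminf_{\eps\to0}\frac\lambda{\eps^k}\ge c(\G)\Big(\frac\eta{1-\eta}\Big)^k\sum_{i\ge k}\eta(1-\eta)^i\binom ik=c(\G).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:break}}
\begin{proof}
We have $H(t)=P_tX+\int_0^tP_{t,s}\,\cC(s,H(s))\,ds$. Theorem~\ref{thm:main}(i), applied to shifted schedules, gives $\delta(P_{t,s})\le C_0e^{-\lambda_-(t-s)}$. So $z(t)=e^{\lambda_-t}\osc(H(t))$ satisfies
\[
z(t)\le C_0z(0)+C_0\ell\int_0^tz(s)\,ds ,
\]
and Gronwall's inequality proves the first claim. For the converse, take as input an eigenvector of $A_\eps-I$ for $-\lambda_+$. Then $H(t)=e^{(\ell-\lambda_+)t}X$. The infimum in the statement thus lies in $[\lambda_-/C_0,\lambda_+]$.
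\end{proof}

\section{Proofs for Sec.~\ref{sec:prob}}\label{app:B}

\subsection{Proof of Theorem~\ref{thm:path}}
\begin{proof}
(i) We have $\psi_0(i)=\mathbf 1_{\{i\ge1\}}$ and
\begin{equation}\label{eq:psi}
\psi_{j+1}=\eps\,\psi_j\circ F_1+\eps\,\psi_j\circ F_2+(1-2\eps)\,\psi_j\circ F_3 .
\end{equation}
The three maps are nondecreasing, so every $\psi_j$ is nondecreasing.

Let $i=\dist(u,v)\ge1$. We construct a pair $(U,U')$ with marginals $a_j(u,\cdot)$ and $a_j(v,\cdot)$. If $i\ge2$, let $u'$ and $v'$ be the neighbors of $u$ and $v$ on one shortest path between them, and give mass $\eps$ to each of $(u',v')$ and $(u,v)$. If $i=1$, give mass $\eps$ to each of $(u,u)$ and $(v,v)$. In both cases we have used mass $\eps$ at two distinct entries of each row, which the floor permits. Couple the remaining mass $1-2\eps$ arbitrarily.

On these three parts, $\dist(U,U')$ is at most $F_1(i)$, $F_2(i)$ and $F_3(i)$ respectively. Hence $\mathbb E\,\psi_j(\dist(U,U'))\le\psi_{j+1}(i)$. By \eqref{eq:layers},
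\[
\|h_{j+1}(u)-h_{j+1}(v)\|\le\Lambda_j\,\mathbb E\|h_j(U)-h_j(U')\| ,
\]
and the first bound follows by induction on $j$. With $\sigma_j=\mathrm{id}$, it shows that any product of $j$ matrices of $\cP_\eps$ has $\delta\le\psi_j(D)$. The second bound then follows from \eqref{eq:dyson}.

(ii) Label the path $0,\dots,D$. A node $u>D/2$ gives weights $\eps,\eps,1-2\eps$ to $u-1$, $u$ and $\min(u+1,D)$, the last two being added when $u=D$. The rows of the nodes $u<D/2$ are the mirror images. A middle node, if there is one, uses weights $1/3$. This matrix $A$ lies in $\cP_\eps$, since $\eps\le1/3$ when $D\ge2$.

Let $X(u)=\frac12\mathrm{sign}(2u-D)$, so that $\osc(X)=1$. For $|i|\le D$ with $i\equiv D\pmod 2$, put $\chi_j(i)=2(A^jX)((D+i)/2)$. By symmetry $\chi_j$ is odd. For $i\ge1$,
\[
\chi_{j+1}(i)=\eps\chi_j(i-2)+\eps\chi_j(i)+(1-2\eps)\chi_j(\min(i+2,D)).
\]
If $D$ is odd, the first two terms cancel at $i=1$. If $D$ is even, then $\chi_j(0)=0$. In both cases this is the recursion \eqref{eq:psi}, with the same initial values. Therefore $(A^jX)(D)-(A^jX)(0)=\psi_j(D)$. Multiplying by $\Lambda_0\cdots\Lambda_{j-1}$, or summing with Poisson weights, gives the two equalities.

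(iii) Started from $D$, the chain keeps its parity until it is absorbed. Relabel its nonzero states by $m=\lceil i/2\rceil\in\{1,\dots,k\}$. Let $\kappa=1$ for even $D$ and $\kappa=2$ for odd $D$. The chain moves down with probability $\eps$ from $m\ge2$, and with probability $\kappa\eps$ from $m=1$. It moves up with probability $1-2\eps$ from $m<k$.

Put $q=(1-2\eps)/\eps$ and $s_m=\eps^{-1}\sum_{l=0}^{k-m}q^l$, with $s_{k+1}=0$. Then $\eps s_m=1+(1-2\eps)s_{m+1}$. Define
\[
V(0)=0,\qquad V(m)=s_1/\kappa+s_2+\dots+s_m .
\]
At every nonzero state the expected increment of $V$ is $-1$, and $\max V=V(k)=\tau_D\ge1$. It follows that $\mathbb EV(Z_{j+1})\le(1-1/\tau_D)\,\mathbb EV(Z_j)$. Markov's inequality gives
\[
\psi_j(D)\le\frac{V(k)}{V(1)}\,(1-1/\tau_D)^j,\qquad\text{and}\qquad\frac{V(k)}{V(1)}\le1+\kappa(k-1)\le D .
\]
Finally, $D/2-l\le k-l\le\binom{k-1}l2^{k-1-l}$. Hence $\tau_D\le\eps^{-1}(q+2)^{k-1}=\eps^{-k}$.
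\end{proof}

\subsection{Proof of Theorem~\ref{thm:criterion}}
\begin{proof}
Write $\eps_j=\int_j^{j+1}\eps(t)\,dt\le1$.

\emph{Sufficiency.} The function $1-\delta(e^{sL})$ is nondecreasing. By \eqref{eq:omega}, it is at least $c's^k$ on $[0,1]$ for some $c'>0$. Formula \eqref{eq:duhamel} gives
\[
\delta(P_{j+1,j})\le e^{-1}\delta(e^{\eps_jL})+1-e^{-1}\le1-e^{-1}c'\eps_j^k .
\]
If \eqref{eq:criterion} holds, submultiplicativity yields $\delta(P_t)\to0$.

\emph{Necessity.} Suppose that $\sum_j\eps_j^k<\infty$, and take $A(t)=A_{\eps(t)}$. Fix an integer $T\ge0$ and a time $t>T$. Since $\partial_sP_{t,s}=-P_{t,s}(A(s)-I)$, the row $P_{t,T}(x,\cdot)$ is the final law of a walk that starts at $x$ and uses the generator $A(s)-I$ as $s$ decreases from $t$ to $T$.

Put $\nu=1/(\Delta+1)$, so that $1-\eps(s)\deg u\ge\nu$ for all $u$. We construct the walk from three independent Poisson processes.
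\begin{itemize}
\item \emph{Noise marks} have intensity $\Delta\eps(s)$. At such a mark, the walk moves from $u$ to each neighbor other than $p(u)$ with probability $1/\Delta$, and otherwise stays.
\item \emph{Return marks} have intensity $\nu$. The walk moves to $p(u)$.
\item \emph{Extra marks} have intensity $1$. The walk moves to $p(u)$ with probability $1-\eps(s)\deg u-\nu$, and otherwise stays.
\end{itemize}

Suppose the walk reaches distance $k$ from $x$. Consider the stretch from its last departure from $x$ before that moment up to that moment, both ends included. Inside this stretch the distance lies in $\{1,\dots,k-1\}$. By Lemma~\ref{lem:forest}(a,b), every move to a parent lowers it by one. Only noise marks raise it, each by at most one.

The stretch therefore contains at least $k$ noise marks. Between two consecutive ones there are fewer than $k$ return marks, since otherwise the walk would be back at $x$. So there exist noise marks $T\le s_1<\dots<s_k$ such that each interval $(s_i,s_{i+1})$ contains fewer than $k$ return marks.

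If $N$ is Poisson with mean $\nu a$, then $\mathbb P(N<k)\le2^k\,\mathbb E2^{-N}=2^ke^{-\nu a/2}$. The intervals are disjoint, and return marks are independent of noise marks. The expected number of such $k$-tuples is therefore at most
\[
2^{k(k-1)}\Delta^k\int_{T\le s_1<\dots<s_k}e^{-\nu(s_k-s_1)/2}\prod_{i=1}^k\eps(s_i)\,ds_1\cdots ds_k .
\]
Write $\lfloor s_i\rfloor=j+l_i$, with $j\ge T$ and $0=l_1\le\dots\le l_k$. Then $s_k-s_1\ge l_k-1$. H\"older's inequality gives $\sum_{j\ge T}\prod_i\eps_{j+l_i}\le\sum_{j\ge T}\eps_j^k$. Hence the probability of reaching distance $k$ is at most
\[
2^{k(k-1)}\Delta^k\Big(\sum_{l\ge0}(l+1)^ke^{-\nu(l-1)/2}\Big)\sum_{j\ge T}\eps_j^k ,
\]
uniformly in $t$. The same bound holds for the walk started at $y$.

Choose $T$ so that this bound is at most $1/4$. By Lemma~\ref{lem:forest}(b), for all $t>T$,
\[
(P_{t,T}\mathbf 1_{S_x})(x)\ge\tfrac34,\qquad(P_{t,T}\mathbf 1_{S_x})(y)\le\tfrac14 .
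\]
So the input $P_T^{-1}\mathbf 1_{S_x}$ does not oversmooth, and $\delta(P_t)$ does not tend to zero. Proposition~\ref{prop:basic}(iii) completes the proof.
\end{proof}

\end{document}
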